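# A SHORT PROOF OF COX'S BIAS AND VARIANCE APPROXIMATIONS FOR LEAST SQUARES ON NESTED SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox (1988) approximated the bias and variance of fixed design least squares on nested subspaces, in a scale of Hilbert norms, assuming a bound on the integration error of the design and a growth condition on the model dimension. We derive both theorems from one short lemma, by using a norm adapted to the dimension. No induction or matrix inversion is needed. The bias theorem is proved under two restrictions on the norm indices which Cox's proof uses but his statement omits, and an example shows that neither can be dropped. A second example disproves his conjecture that a weaker growth condition suffices for the variance theorem.

*AMS subject classifications.* Primary 62J05; secondary 62G08, 41A10.

*Key words and phrases.* Series regression, bias approximation, fixed design, Hilbert scale, numerical integration.

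## 1. Introduction.

Consider the regression model

$$y_{nj}=\theta_*(x_{nj})+\varepsilon_{nj},\qquad 1\le j\le n,\tag{1.1}$$

with fixed design points in $\mathbb R^d$ and uncorrelated, centered errors in $\mathbb R^q$. Let $\theta_{nm}$ be the least squares estimate of $\theta_*$ from the span $\Lambda_m$ of the first $m$ members of a given sequence of functions. When the design approximates a probability measure $P_X$, one would like to compute the bias and variance of $\theta_{nm}$ as though the design were $P_X$ itself. Theorems 2.2 and 2.3 of Cox (1988) justify this in a scale of norms $\|\cdot\|_\tau$. Their hypothesis is a bound on the integration error of the design, together with a limit $M_n$ on the dimension. Our purpose is to give a simpler proof of these two theorems.

The difficulty is that the hypothesis involves several norms $\|\cdot\|_{\tau_1},\dots,\|\cdot\|_{\tau_J}$ of the function being integrated, and that function contains the unknown error. For the bias, Cox removes these norms from the bound one at a time, in a $J$-step induction. For the variance he uses a calculus of design operators and their adjoints, followed by a separate system of $J$ inequalities.

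We observe that, after rescaling by powers of $m$, all $J$ norms are dominated by a single one. In that norm, replacing the first $m$ Fourier coefficients of a function by their discrete versions is a small perturbation of the identity. This is Lemma 4.1. Applied to the least squares residual it gives the bias theorem, and applied to the representer of a coefficient it gives the variance theorem.

The closest later work proceeds through normal equations $Ga=b$, where $G$ is the discrete Gram matrix. See Newey (1997), Cohen, Davenport and Leviatan (2013) and Belloni, Chernozhukov, Chetverikov and Kato (2015) for random designs, and Gröchenig (2020) for deterministic ones. These authors make different assumptions, and we know of no later proof of Cox's theorems themselves. Their method can be adapted to his setting. One estimates $G-I$ on $\Lambda_m$, estimates $b$ from the part of $\theta_*$ outside $\Lambda_m$, inverts $G$, and passes from $\|\cdot\|_0$ to $\|\cdot\|_\tau$, a step which by itself covers only $\tau\ge0$. In our argument the two estimates are the same inequality, nothing is inverted, and every $\tau$ is handled by summing one bound on the coefficients.

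The ingredients are not new. Absorbing a small multiple of the unknown error is Cox's own device, and is familiar from the treatment of quadrature in finite elements [Strang (1972)]. The representer in the variance proof also appears in his paper. Rescaled Sobolev norms are standard in semiclassical analysis [Zworski (2012)], and bounding the leading coefficients of a residual by its tail resembles the null space property of Cohen, Dahmen and DeVore (2009). Discretized Fourier coefficients define the hyperinterpolation of Sloan (1995), which Wu (2026) studies under Sobolev bounds on the integration error. Our contribution is the choice of norm which reduces both theorems to one inequality.

Two examples mark the limits of the results. Both use trigonometric regression with $P_X$ uniform on $[0,1]$ and $M_n$ the largest odd integer not exceeding $n^{1/2}$.

**Example 1.** Let $x_{nj}=j/(n+1)$. Cox's bias theorem measures smoothness by $\|\cdot\|_\rho$ and error by $\|\cdot\|_\tau$, and it is printed for all $\tau\le\rho$. For this design the printed inequality is false whenever $\tau\le-1$. It is also false for some $\rho$ smaller than the largest $\tau_i$. Thus the theorem needs two restrictions, and both are used in the original proof. We state them in Section 2, along with a bound valid for every real $\tau$ which this example attains up to a constant.

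**Example 2.** Let the design consist of the midpoints of $n$ equal subintervals of $[h,1-h]$, where $h=n^{-1/8}/4$. This design satisfies the weaker growth condition which Cox, in his Remark 4.1(a), conjectured to be sufficient for the variance theorem. Yet the variance at $m=M_n$ grows faster than any power of $n$, so the conjecture is false.

The examples are verified in Section 3. The proof of the theorems is in Section 4 and does not depend on them.

## 2. Statement of main results.

The setting is that of Cox (1988). We write $a\approx b$ if $a/b$ is bounded above and below by positive constants.

**Assumption 1.** (a) The errors have mean zero, are uncorrelated, and satisfy $\operatorname{Cov}(\varepsilon_{nj})=\sigma^2K(x_{nj})^{-1}$, where $\sigma^2>0$ and $K(x)$ is a known positive definite matrix.

(b) For every $n$, the form

$$(\theta,\zeta)_n:=n^{-1}\sum_{j=1}^n\theta(x_{nj})'K(x_{nj})\zeta(x_{nj})$$

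is positive definite on $\Lambda_{M_n}$.

(c) The form $\langle\theta,\zeta\rangle_0:=\int\theta'K\zeta\,dP_X$ is an inner product on $\bigcup_m\Lambda_m$.

Choose $\varphi_1,\varphi_2,\dots$ orthonormal for $\langle\cdot,\cdot\rangle_0$ with $\Lambda_m=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$. For real $\rho$ put

$$\hat\theta_\nu:=\langle\theta,\varphi_\nu\rangle_0,\qquad \|\theta\|_\rho^2:=\sum_{\nu\ge1}\nu^\rho\hat\theta_\nu^2,$$

and let $\Lambda(\rho)$ be the completion of $\bigcup_m\Lambda_m$ in this norm. The norm of an operator from $\Lambda(\rho)$ to $\Lambda(\tau)$ is written $\|\cdot\|_{\rho,\tau}$.

**Assumption 2.** (i) For some $s>0$, evaluation at each design point is continuous on $\Lambda(s)$.

(ii) There are numbers $k_{ni}\ge0$, $\rho_i\ge0$ and $0\le\tau_i\le s$, for $1\le i\le J$, such that

$$|\hat\theta_\nu-(\theta,\varphi_\nu)_n|\le\sum_{i=1}^Jk_{ni}\nu^{\rho_i/2}\|\theta\|_{\tau_i},\qquad\theta\in\Lambda(s),\ \nu\ge1.\tag{2.1}$$

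Moreover, with

$$\eta_{nm}:=\sum_{i=1}^Jk_{ni}m^{(\rho_i+\tau_i)/2},\qquad\delta_{nm}:=m^{1/2}\eta_{nm},$$

we have

$$\delta_{nM_n}\to0\quad\text{as }n\to\infty.\tag{2.2}$$

Cox leaves the ranges of the exponents implicit. They are nonnegative in all his applications, and negative values are treated in Remark 4.2. The condition $\tau_i\le s$ makes the right side of (2.1) finite, and it can always be arranged by increasing $s$. Put $r:=\min_i\rho_i$.

For $m\le M_n$, let $\Pi_m$ and $\Pi_{nm}$ be the projections onto $\Lambda_m$ that are orthogonal for $\langle\cdot,\cdot\rangle_0$ and $(\cdot,\cdot)_n$, respectively. The estimate $\theta_{nm}$ minimizes the sum of squares weighted by $K$, so $E\theta_{nm}=\Pi_{nm}\theta_*$ for $\theta_*\in\Lambda(s)$. The limiting bias operator is $B_m:=I-\Pi_m$. Since it is diagonal in the basis $\{\varphi_\nu\}$,

$$\|B_m\|_{\rho,\tau}=(m+1)^{(\tau-\rho)/2},\qquad\tau\le\rho.\tag{2.3}$$

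**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $\rho\ge s$.*

*(a) If $m\le M_n$ and $\delta_{nm}<1$, then for every real $\tau$,*

$$\|\Pi_{nm}-\Pi_m\|_{\rho,\tau}\le\frac{\delta_{nm}}{1-\delta_{nm}}\,m^{(\tau-\rho)/2}\left(\frac1m\sum_{\nu=1}^m(\nu/m)^{\tau+r}\right)^{1/2}.\tag{2.4}$$

*(b) If $-1-r<\tau\le\rho$, then for all $n$ and all $m\le M_n$,*

$$\|\Pi_{nm}-\Pi_m\|_{\rho,\tau}\le C\,\delta_{nm}\|B_m\|_{\rho,\tau}.\tag{2.5}$$

*With the basis, the designs and the data of Assumption 2 fixed, $C$ depends only on $\rho$ and $\tau$.*

Part (b) is Cox's Theorem 2.2 with its two tacit restrictions made explicit. He needs $\tau>-1-r$ to sum the powers of $\nu$ in his (4.1), and $\tau_i\le\rho$ in his (4.7). Example 1 shows that the statement is false if either is omitted.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold. If $m\le M_n$ and $\delta_{nm}<1$, then for every real $\tau$,*

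$$\left|\frac{E\|\theta_{nm}-E\theta_{nm}\|_\tau^2}{\sigma^2n^{-1}\sum_{\nu=1}^m\nu^\tau}-1\right|\le\frac{\eta_{nm}}{1-\delta_{nm}}.\tag{2.6}$$

*In particular, the ratio tends to 1 as $n\to\infty$, uniformly in $m\le M_n$.*

For $\tau>-1$ the denominator of the ratio is $\approx n^{-1}m^{\tau+1}$. The case $\tau\ge0$ is Cox's Theorem 2.3.

## 3. Applications to examples.

Here $d=q=1$, $K\equiv1$, integrals are over $[0,1]$, and

$$\varphi_1=1,\qquad\varphi_{2k}(x)=\sqrt2\cos2\pi kx,\qquad\varphi_{2k+1}(x)=\sqrt2\sin2\pi kx.$$

Write $M=M_n=2N+1$ and let $D$ denote differentiation. A nonzero element of $\Lambda_M$ has at most $2N<n$ zeros in $[0,1)$, so Assumption 1(b) holds for both designs. We also have

$$\sup|\theta|\le\sqrt2\sum_\mu|\hat\theta_\mu|,\qquad\|D^k\theta\|_0\le\pi^k\|\theta\|_{2k}.$$

The first inequality gives Assumption 2(i) for any $s>1$.

**Proof of Example 1.** For periodic $f$, the trapezoidal rule $Qf:=(n+1)^{-1}\sum_{j=0}^nf(j/(n+1))$ has error at most $n^{-2}\int|D^2f|$. It is exact for trigonometric polynomials of degree at most $n$. Furthermore,

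$$(\theta,\zeta)_n=\frac{(n+1)Q(\theta\zeta)-\theta(0)\zeta(0)}{n}.\tag{3.1}$$

Splitting the sum at $M$ and using Cauchy–Schwarz gives $\sum|\hat\theta_\mu|\le M^{1/2}\|\theta\|_0+M^{-1/2}\|\theta\|_2$. Hence, by (3.1) and Leibniz' rule,

$$|\hat\theta_\nu-(\theta,\varphi_\nu)_n|\le\frac Cn\left(M^{1/2}\|\theta\|_0+M^{-1/2}\|\theta\|_2\right)+\frac C{n^2}\left(\nu^2\|\theta\|_0+\nu\|\theta\|_2+\|\theta\|_4\right).$$

So Assumption 2 holds with $s=4$, $r=0$ and $\delta_{nM}\approx M/n$.

For $n\ge9$ take $\theta=\sum_{N<k\le2N}\varphi_{2k}$. Then $\Pi_M\theta=0$, $\theta(0)=\sqrt2N$ and $\|\theta\|_\rho\approx M^{(\rho+1)/2}$. Let $H:=\varphi_1+\sqrt2\sum_{k=1}^N\varphi_{2k}$, so that $H(0)=M$ and $\langle H,\zeta\rangle_0=\zeta(0)$ for $\zeta\in\Lambda_M$. For such $\zeta$, (3.1) and the exactness of $Q$ give

$$(\theta,\zeta)_n=-\theta(0)\zeta(0)/n,\qquad(H,\zeta)_n=(n+1-M)\zeta(0)/n.$$

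Therefore $\Pi_{nM}\theta=-\theta(0)H/(n+1-M)$. Since $\|H\|_\tau^2\approx\sum_{\nu\le M}\nu^\tau$, there is a $c>0$ with

$$\|\Pi_{nM}-\Pi_M\|_{\rho,\tau}\ge c\,\delta_{nM}M^{(\tau-\rho)/2}\left(\frac1M\sum_{\nu=1}^M(\nu/M)^\tau\right)^{1/2}.$$

This matches (2.4). The last factor is unbounded when $\tau\le-1$, so (2.5) then fails for every $\rho\ge4$.

Finally, drop the requirement $\tau_i\le s$, allowing the right side of (2.1) to be infinite, and take $1<s<\rho<3/2$. The function $\varphi_{2n+2}$ equals $\sqrt2$ at every design point, so

$$\|\Pi_{n1}-\Pi_1\|_{\rho,\tau}\ge\sqrt2\,(2n+2)^{-\rho/2}.$$

But $\delta_{n1}\approx n^{-3/4}$, and (2.5) fails again. □

**Proof of Example 2.** Let $p$ be the uniform density on $[h,1-h]$. Then $\int(p-1)^2=2h/(1-2h)\le4h$, whence

$$\left|\int\theta\varphi_\nu(p-1)\right|\le(8h)^{1/2}\|\theta\|_0.$$

Each of the $n$ subintervals has $p$-mass $1/n$ and contains one design point. Thus the design average of a function $f$ is within $n^{-1}\int|Df|$ of $\int fp$. Taking $f=\theta\varphi_\nu$, we obtain (2.1) with $s=2$ in the form

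$$|\hat\theta_\nu-(\theta,\varphi_\nu)_n|\le(8h)^{1/2}\|\theta\|_0+\pi n^{-1}\left(\nu\|\theta\|_0+\|\theta\|_2\right).$$

So $\eta_{nM}=(8h)^{1/2}+2\pi M/n\to0$, which is the condition Cox proposed in place of (2.2).

Now let $\zeta(x)=\cos^{2N}\pi x$, an element of $\Lambda_M$. It satisfies

$$\hat\zeta_1=4^{-N}\binom{2N}{N}\ge\frac1M,\qquad(\zeta,\zeta)_n\le\cos^{4N}\pi h\le\exp(-2\pi^2Nh^2).$$

Let $g\in\Lambda_M$ represent the first coefficient with respect to $(\cdot,\cdot)_n$. Then $\hat\zeta_1^2=(g,\zeta)_n^2\le(g,g)_n(\zeta,\zeta)_n$. By (4.3) below, which uses only Assumption 1, for every $\tau$,

$$E\|\theta_{nM}-E\theta_{nM}\|_\tau^2\ge\sigma^2n^{-1}(g,g)_n\ge\sigma^2n^{-1}M^{-2}\exp(2\pi^2Nh^2).$$

As $Nh^2\approx n^{1/4}$, the claim follows. □

**Remark 3.1.** Example 2 rests on the well known ill conditioning of trigonometric polynomials on a subinterval; see Slepian (1978) and Barnett (2022). The proof of (2.6) does not use (2.2), so the conjectured condition $\eta_{nM_n}\to0$ does suffice if also $\limsup\delta_{nM_n}<1$.

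## 4. Proof of main theorems.

Fix $\rho\ge s$, $n$ and $m\le M_n$, and write $\eta=\eta_{nm}$, $\delta=\delta_{nm}$. Define a norm $S$ on $\Lambda(\rho)$ by

$$S(u)^2:=\sum_{\nu\le m}\hat u_\nu^2+\sum_{\nu>m}(\nu/m)^\rho\,\hat u_\nu^2.$$

Let $u^\circ$ be obtained from $u$ by replacing $\hat u_\nu$ with $(u,\varphi_\nu)_n$ for $\nu\le m$, and keeping the other coefficients.

**Lemma 4.1.** *If $\delta<1$, then for all $u\in\Lambda(\rho)$ and $\nu\le m$,*

$$|\hat u_\nu-(u,\varphi_\nu)_n|\le(\nu/m)^{r/2}\,\frac{\eta}{1-\delta}\,S(u^\circ).\tag{4.1}$$

**Proof.** Since $0\le\tau_i\le\rho$, we have $(\nu/m)^{\tau_i}\le\max\{1,(\nu/m)^\rho\}$ for every $\nu$, and so $\|u\|_{\tau_i}\le m^{\tau_i/2}S(u)$. Then (2.1) gives

$$|\hat u_\nu-(u,\varphi_\nu)_n|\le(\nu/m)^{r/2}\,\eta\,S(u),\qquad\nu\le m.\tag{4.2}$$

Squaring and summing over $\nu\le m$ yields $S(u-u^\circ)\le\delta S(u)$. By the triangle inequality, $S(u)\le S(u^\circ)/(1-\delta)$. Insert this in (4.2). □

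**Proof of Theorem 2.1.** Let $\theta\in\Lambda(\rho)$ and take $u=\theta-\Pi_{nm}\theta$. The normal equations say that $(u,\varphi_\nu)_n=0$ for $\nu\le m$. Hence $u^\circ=B_m\theta$ and $S(u^\circ)\le m^{-\rho/2}\|\theta\|_\rho$. Since $(\Pi_m-\Pi_{nm})\theta=\Pi_mu$, the lemma gives

$$\|(\Pi_{nm}-\Pi_m)\theta\|_\tau^2=\sum_{\nu\le m}\nu^\tau\hat u_\nu^2\le\frac{\eta^2}{(1-\delta)^2}\,m^{\tau-\rho}\|\theta\|_\rho^2\sum_{\nu\le m}(\nu/m)^{\tau+r}.$$

This is (a), because $\eta^2=\delta^2/m$.

For $a>-1$, comparison with an integral shows that

$$m^{-1}\sum_{\nu\le m}(\nu/m)^a\le c(a)^2,\qquad c(a):=\max\{1,(1+a)^{-1/2}\}.$$

So when $\delta\le1/2$, (2.3) and (2.4) give (b) with $C=2^{1+(\rho-\tau)/2}c(\tau+r)$. As $\delta_{nm}\le\delta_{nM_n}\to0$, only finitely many pairs $(n,m)$ have $\delta_{nm}>1/2$. For each of them $\Pi_{nm}-\Pi_m$ is bounded, by Assumptions 1(b) and 2(i), so enlarging $C$ covers them. □

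**Proof of Theorem 2.2.** Put $w=\theta_{nm}-E\theta_{nm}\in\Lambda_m$ and fix $\nu\le m$. By Assumption 1(b) there is a $g\in\Lambda_m$ with $(g,\zeta)_n=\hat\zeta_\nu$ for all $\zeta\in\Lambda_m$. The normal equations give

$$\hat w_\nu=(g,w)_n=n^{-1}\sum_{j=1}^n g(x_{nj})'K(x_{nj})\varepsilon_{nj},$$

so by Assumption 1(a),

$$E\hat w_\nu^2=\sigma^2n^{-1}(g,g)_n=\sigma^2n^{-1}\hat g_\nu.\tag{4.3}$$

The definition of $g$ says that $g^\circ=\varphi_\nu$, and $S(\varphi_\nu)=1$. Thus the lemma gives $|\hat g_\nu-1|\le\eta/(1-\delta)$. Multiplying (4.3) by $\nu^\tau$ and summing over $\nu\le m$ proves (2.6). The uniform convergence follows from $\eta\le\delta\le\delta_{nM_n}\to0$. □

**Remark 4.2.** Cox's proof of the bias theorem tolerates negative exponents provided $t+r>-1$, where $t:=\min_i\tau_i$. So does ours. In the definition of $S$, give the terms with $\nu\le m$ the weight $(\nu/m)^t$. Then (4.2) is unchanged, and summing gives $S(u-u^\circ)\le c(t+r)\,\delta\,S(u)$. The lemma therefore holds with $1-c(t+r)\delta$ in place of $1-\delta$, whenever this is positive.

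The value of $S(B_m\theta)$ is unaffected, and $\delta_{nm}$ is still nondecreasing in $m$, so Theorem 2.1(b) follows as before. In the variance proof $S(\varphi_\nu)=(\nu/m)^{t/2}$, and $(\nu/m)^{(t+r)/2}\le m^{1/2}$. Hence $|\hat g_\nu-1|\le\delta/(1-c(t+r)\delta)$, and the uniform convergence in Theorem 2.2 also persists.
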